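# Overrelaxing the JSOR method beyond its energy bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The JSOR method applies SOR inside subdomains and uses old values across their interfaces. For symmetric positive definite systems, Scott and Xie proved convergence up to a relaxation parameter that stays bounded away from 2 however wide the subdomains are. We show that JSOR converges for $\omega\le 2-O(\ell^{-1}\log\ell+\sqrt\tau)$ if the scaled matrix is within $\tau$ of a translation-invariant, consistently ordered matrix on $\ell$ layers on either side of each interface. Elsewhere the matrix may be arbitrary. Under a global ordering condition we also sharpen their spectral radius bound and extend it to the new range. For the Poisson equation on a cube, cut into equal strips or boxes of width $m\to\infty$, we prove matching bounds for the convergence threshold, the optimal parameter in $(0,2)$, and the optimal rate. On $p\ge3$ strips in two dimensions, optimal JSOR is slower than optimal SOR by the factor $(1+o(1))\pi^{-1}p\log m$.

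**Key words.** JSOR, SOR, hybrid Gauss-Seidel, domain partitioning, optimal relaxation parameter.

**AMS(MOS) subject classifications.** 65F10, 65Y05.

## 1. Introduction

SOR is sequential. A simple way to run it in parallel is to give each processor a subdomain and to exchange interface values once per sweep. This is the JSOR method of Scott and Xie [5], also known as hybrid SOR. Let $\eta$ be the smallest eigenvalue of the part of the Jacobi matrix that couples different subdomains. For symmetric positive definite (SPD) systems, Theorem 3.3 of [5] gives convergence for

$$0<\omega<\frac{2}{1-\eta}.\tag{1.1}$$

Theorems 4.2 and 4.3 of [5] estimate the spectral radius $\rho$ and the optimal parameter inside this interval.

Condition (1.1) does not see the width of the subdomains. For the five-point Laplacian with mesh size $h$, on strips of $m\ge2$ grid lines, it reads $\omega<1.6$ for every $m$, and the resulting bound for $1-\rho$ is of order $h^2$. Yet the best parameter measured in [5, Table 1] is $1.80$. The experiments in [5] also show a slowdown that is nearly linear in the number $p$ of strips, which the theory there does not account for.

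In this paper we go past (1.1). Theorem 3.1 proves convergence for $\omega\le2/(1+\kappa)$, where $\kappa=O(\ell^{-1}\log\ell+\sqrt\tau)$. It applies to every SPD matrix whose interfaces have *collars* of depth $\ell$ and defect $\tau$ (Definition 2.2). Some such hypothesis is needed, since (1.1) is exact for damped Jacobi. Theorem 4.1 treats compatibly ordered matrices (Definition 2.1). It identifies the largest positive eigenvalue exactly and bounds all the others. Both results cover diffusion problems on a square with a smooth scalar coefficient and strips of unequal widths (Theorem 5.1).

For the Poisson equation on equal strips or boxes, the results are asymptotically sharp (Theorem 5.2). In particular, on $p\ge3$ equal strips in two dimensions, the optimal parameter $\omega_b\in(0,2)$ satisfies

$$\omega_b=2-\frac{\log m-\log\log m+O(1)}{m},\qquad 1-\rho(\omega_b)=(1+o(1))\frac{2\pi^2h}{p\log m}\tag{1.2}$$

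as $m\to\infty$, uniformly in $p$. This rate exceeds the one guaranteed in [5] by a factor of order $m/\log m$.

Later work on hybrid relaxation has mainly concerned multigrid smoothing. Yang [8] studied the choice of relaxation parameters, and Baker, Falgout, Kolev and Yang [1] studied smoothing properties and introduced the $\ell_1$ smoothers. For SPD systems, the convergence conditions known to us require each sweep to decrease the energy norm of the error. For JSOR that requirement is exactly (1.1). We know of no earlier result of the type (1.2). The PSOR method of Xie and Adams [7] retains the rate of SOR, but it is a different iteration.

Our arguments use several older ideas. The diagonal change of variables is from Young's theory [9]; see also [4]. The view of SOR as a damped wave equation is due to Garabedian [2]. Normal modes at a boundary were analyzed in [3], and Trefethen [6] showed how large reflection coefficients destabilize schemes with two interfaces. That mechanism is behind the logarithm in (1.2): an interface can amplify a wave by a factor of order $1/(2-\omega)$, and the damping accumulated across a subdomain must offset this.

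Section 2 sets up the notation and the hypotheses. Section 3 proves convergence, and Section 4 estimates the spectral radius. Section 5 treats the model problems, and Section 6 concludes.

## 2. The JSOR method and collars

Let $A$ be a real SPD matrix whose indices are partitioned into blocks. Symmetric diagonal scaling changes the JSOR iteration matrix only by a similarity, so we assume that $A$ has unit diagonal. Write

$$A=I-K-E,\qquad K=B+B^T,$$

where $B$ is strictly lower triangular and block diagonal, and $E$ contains the entries joining different blocks. The iteration matrix is

$$M(\omega)=(I-\omega B)^{-1}\big[(1-\omega)I+\omega(B^T+E)\big].$$

We denote its spectral radius by $\rho(\omega)$ and set

$$\varepsilon=\frac2\omega-1,\qquad \eta=\lambda_{\min}(E),\qquad \nu=\lambda_{\min}(A),\qquad \chi=\lambda_{\max}(A^{-1}E)\ge0 .$$

Thus (1.1) says that $\varepsilon>-\eta$. Norms are Euclidean, and $W$ is the Lambert function, defined by $W(x)e^{W(x)}=x$. Recall that $W(x)=\log x-\log\log x+o(1)$ as $x\to\infty$.

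The equation $M(\omega)x=\lambda x$ is equivalent to

$$\Big[\frac{\lambda+\omega-1}{\omega}I-\lambda B-B^T-E\Big]x=0.\tag{2.1}$$

**Definition 2.1.** An *ordering vector* on an index set $\Omega$ is a map $\gamma:\Omega\to\mathbb Z$ such that, for $i,j\in\Omega$, we have $\gamma_i=\gamma_j+1$ if $B_{ij}\ne0$, and $\gamma_i=\gamma_j$ if $E_{ij}\ne0$. The partitioned matrix is *compatibly ordered* if the whole index set has an ordering vector.

Let $\lambda=s^2\ne0$, and put $x_i=s^{\gamma_i}y_i$ on $\Omega$. Each row of (2.1) supported in $\Omega$ becomes the corresponding row of

$$(\mu I-K-tE)y=0,\qquad \mu=\frac{s^2+\omega-1}{\omega s},\quad t=\frac1s.\tag{2.2}$$

For $s=re^{i\theta}$ we have

$$\mu=b\cos\theta+i\sigma|t|\sin\theta,\qquad b=\frac{r^2+\omega-1}{\omega r},\quad \sigma=\varepsilon-\frac{1-r^2}{\omega}.\tag{2.3}$$

The standard $(2d+1)$-point stencil, cut by coordinate planes and ordered lexicographically in each block, is compatibly ordered. Take for $\gamma_i$ the number of uncut edges on a monotone grid path from the lowest corner to $i$.

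*Remark.* Theorem 4.1 of [5] asserts that consistent ordering of $A$ makes $\det(\alpha B+\alpha^{-1}B^T+\beta E-zI)$ independent of $\alpha$. This holds under compatible ordering, but not for every partition. Take the four-cycle with edges $12,13,24,34$ of weight $1/4$ and blocks $\{1,2\},\{3\},\{4\}$. The only terms of the determinant involving $\alpha$ are $-4^{-4}\beta^3(\alpha+\alpha^{-1})$. We therefore assume compatible ordering in Section 4.

Fix $0<c\le1/2$, an integer $\ell\ge2$, and $0\le\tau\le1$. Consider $2\ell$ layers of equal size, labeled $j=\pm1,\dots,\pm\ell$, and a real symmetric matrix $H$ with $\|H\|\le1$. Let $K_0$ have the diagonal blocks $H$ and the blocks $cI$ between consecutive layers of the same sign. Let $E_0$ have the blocks $cI$ between layers $1$ and $-1$. All other blocks are zero.

**Definition 2.2.** An index set $\Omega$ consisting of such layers is a *collar* with coupling $c$, depth $\ell$ and defect $\tau$ if

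1. $\Omega$ has an ordering vector;
2. the rows of $A$ in the layers $|j|<\ell$ are supported in $\Omega$;
3. for some $H$ as above, the principal submatrices on $\Omega$ satisfy $\|K_\Omega-K_0\|\le\tau$ and $\|E_\Omega-E_0\|\le\tau$.

The partition *has $(c,\ell,\tau)$-collars* if there are disjoint collars such that each nonzero entry of $E$ has both indices in one of them.

The layer size and $H$ may differ between collars. Outside the collars no structure or ordering is required.

## 3. The convergence analysis

The matrix $\varepsilon I+E$ is indefinite when $\varepsilon<-\eta$. We show that its quadratic form is nevertheless positive on the relevant solutions of (2.2). The main step is a scalar estimate.

**Lemma 3.1.** *Let $0<\vartheta\le1/2$. There are constants $C_0\ge1$ and $0<c_0\le1/4$, depending only on $\vartheta$, with the following property. Suppose that $0<a\le2$ and $ae^{a\ell}\ge C_0$. Let $t=|t|e^{-i\theta}$ and $z\in\mathbb C$ satisfy*

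$$0<\theta<\pi,\qquad 1\le|t|\le1+a/8,\qquad \operatorname{Im}z=a|t|\sin\theta,$$

$$\cos\theta\,\operatorname{Re}z\ge-1\quad\text{if }\sin\theta\le\vartheta.\tag{3.1}$$

*If $u_0=-tu_1$ and $u_{j+1}+u_{j-1}=zu_j+f_j$ for $1\le j<\ell$, then*

$$|u_1|^2\le(a-c_0a^2)\|u\|^2+C_0a^{-2}\|f\|^2,\tag{3.2}$$

*where $\|u\|^2=\sum_{j=1}^\ell|u_j|^2$ and $\|f\|^2=\sum_{j=1}^{\ell-1}|f_j|^2$.*

*Proof.* The constants $C,c_1,c_2,c_3>0$ below depend only on $\vartheta$, and $C_0$ is chosen last. Put $L=\ell-1$. Write $z=w+w^{-1}$ with $w=e^{\delta+i\varphi}$, $\delta>0$ and $0<\varphi<\pi$. Then

$$2\sinh\delta\,\sin\varphi=a|t|\sin\theta.\tag{3.3}$$

The sequences $g_j^+=u_{j+1}-w^{-1}u_j$ and $g_j^-=u_{j+1}-wu_j$ satisfy $g_j^\pm=w^{\pm1}g_{j-1}^\pm+f_j$. Hence

$$(1+t/w)u_1=w^{-j}g_j^+-\sum_{i=1}^jw^{-i}f_i,\qquad g_L^-=w^{-L}(1+tw)u_1+\sum_{i=1}^Lw^{i-L}f_i.\tag{3.4}$$

Let $\Lambda=|1+t/w|$ and $\Lambda_0=\vartheta/16$.

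*Case 1: $\Lambda\ge\Lambda_0$.* Let $J=\lceil16/(\Lambda_0^2a)\rceil$. Since $a\ell\ge\log(C_0/2)$, we have $J\le L$ for large $C_0$. For $1\le j\le J$, (3.4) gives

$$\Lambda_0^2|u_1|^2\le2|g_j^+|^2+2J\|f\|^2.$$

Average over $j$ and use $\sum_{j=1}^L|g_j^+|^2\le4\|u\|^2$. This yields $|u_1|^2\le\frac a2\|u\|^2+Ca^{-1}\|f\|^2$, which implies (3.2).

*Case 2: $\Lambda<\Lambda_0$.* The point $t/w$ lies within $\Lambda$ of $-1$, so $|\theta+\varphi-\pi|\le2\Lambda$. If $\sin\theta\le\vartheta$, then $\cos\theta\cos\varphi\le-3/4+2\Lambda<-1/2$. This contradicts (3.1), because $\operatorname{Re}z=2\cosh\delta\cos\varphi$. Thus $\sin\theta>\vartheta$. Also $|\sin\varphi-\sin\theta|\le2\Lambda$, so $\sin\varphi\ge7\vartheta/8$, and (3.3) gives

$$\frac{7a}{16}\le\frac a2\Big(1-\frac{2\Lambda}{\vartheta}\Big)\le\sinh\delta\le a.$$

Consequently

$$\Lambda\ge1-|t|e^{-\delta}\ge1-\frac{1+a/8}{1+7a/16}\ge\frac a6 .$$

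In particular, $\delta\le a<1$. Using $\operatorname{arsinh}x\ge x-x^3/6$ and $a^2/24\le\Lambda/\vartheta$, we obtain

$$2\delta\ge a(1-3\Lambda/\vartheta)\ge3a/4.$$

We claim that $Q=\Lambda e^{2\delta L}$ is as large as we wish when $C_0$ is large. Put $X=aL$, so that $X\ge\log C_0-1$. If $\Lambda X\le1$, then $Q\ge\frac a6e^{X-3/\vartheta}\ge\frac16C_0e^{-1-3/\vartheta}$. Otherwise $Q\ge e^{3X/4}/X$. This proves the claim.

For $Q\ge1$ we have $\Lambda^{-1}e^{-\delta L}=(Q\Lambda)^{-1/2}\le Ca^{-1/2}$. By the Cauchy–Schwarz inequality, both sums in (3.4) are bounded by $Ca^{-1/2}\|f\|$. The first identity, with $j=L$, gives

$$|u_1|\le\Lambda^{-1}e^{-\delta L}|g_L^+|+C\Lambda^{-1}a^{-1/2}\|f\|.$$

Combining this with the second identity, we get

$$\sqrt a\,|u_1|\le C|g_L^+|+Ca^{-1}\|f\|,\qquad |g_L^-|\le CQ^{-1}|g_L^+|+Ca^{-1}\|f\|.\tag{3.5}$$

Now consider the flux $F_j=\operatorname{Im}(\bar u_ju_{j+1})$. We have

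$$(w-w^{-1})u_L=g_L^+-g_L^-,\qquad (w-w^{-1})u_{L+1}=wg_L^+-w^{-1}g_L^-,$$

and $\vartheta\le|w-w^{-1}|\le4$. Since $\operatorname{Im}w\ge7\vartheta/8$, it follows that

$$|w-w^{-1}|^2F_L\ge\frac\vartheta4|g_L^+|^2-C|g_L^-|^2.$$

For large $Q$, (3.5) therefore gives

$$F_L\ge c_1|g_L^+|^2-Ca^{-2}\|f\|^2\ge c_2a|u_1|^2-Ca^{-2}\|f\|^2.$$

On the other hand, $F_0=-|t|\sin\theta\,|u_1|^2$ and $F_j-F_{j-1}=\operatorname{Im}z\,|u_j|^2+\operatorname{Im}(\bar u_jf_j)$. Summing over $j$ gives

$$F_L\le|t|\sin\theta\,\big(a\|u\|^2-|u_1|^2\big)+\|u\|\|f\|.$$

As $\vartheta\le|t|\sin\theta\le2$, there is $c_3\le1$ such that

$$(1+c_3a)|u_1|^2\le a\|u\|^2+C\|u\|\|f\|+Ca^{-2}\|f\|^2.$$

Finally, use $(1+c_3a)^{-1}\le1-c_3a/2$ and $C\|u\|\|f\|\le\frac{c_3}4a^2\|u\|^2+C'a^{-2}\|f\|^2$. This gives (3.2) with $c_0=c_3/4$. ∎

For a sufficiently large constant $C_1\ge2$, depending only on $c$, define

$$\kappa=\max\Big\{\frac{c\,W(C_1\ell)}{\ell},\ C_1\sqrt\tau\Big\}.\tag{3.6}$$

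**Lemma 3.2.** *Let $K_\Omega,E_\Omega$ be real symmetric matrices satisfying condition 3 of Definition 2.2. Let $t=|t|e^{-i\theta}$ and $\mu=b\cos\theta+i\sigma|t|\sin\theta$, where*

$$0<\theta<\pi,\qquad \sigma\ge\kappa,\qquad b\ge1-\frac c2,\qquad 1\le|t|\le1+\min\Big\{\frac{\sigma}{8c},\frac c2\Big\}.$$

*If $y\ne0$ and $(\mu I-K_\Omega-tE_\Omega)y$ vanishes in the layers $|j|<\ell$, then $\sigma\|y\|^2+y^*E_\Omega y>0$.*

*Proof.* Put $a=\sigma/c$. If $a>2$, then $c<\sigma/2$ and $\tau\le\sqrt\tau\le\sigma/2$. The assertion then follows from $\|E_\Omega\|\le c+\tau$.

Let $a\le2$ and $\vartheta=\sqrt{c/2}$. For $C_1\ge C_0$, (3.6) gives $ae^{a\ell}\ge C_0$. The restriction of $(\mu I-K_0-tE_0)y$ to the layers $|j|<\ell$ has norm at most $3\tau\|y\|$. Expand the odd part $u_j=(y_j-y_{-j})/\sqrt2$, $j\ge1$, in orthonormal eigenvectors of $H$. The component belonging to an eigenvalue $\xi$ satisfies the recurrence of Lemma 3.1 with $z=(\mu-\xi)/c$. The forcing terms of all components together have norm at most $3\tau\|y\|/c$. Condition (3.1) holds because, for $\sin\theta\le\vartheta$,

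$$\cos\theta\,\operatorname{Re}z\ge\frac{(1-c/2)(1-\vartheta^2)-1}{c}\ge-1.$$

Moreover, $y^*E_0y=2c\operatorname{Re}(y_1^*y_{-1})\ge-c\|u_1\|^2$. Summing (3.2) over the components gives

$$\sigma\|y\|^2+y^*E_\Omega y\ge\Big(cc_0a^2-\frac{9C_0\tau^2}{ca^2}-\tau\Big)\|y\|^2.$$

Since $\tau\le c^2a^2/C_1^2$, the right side is positive if $C_1$ is large. ∎

**Theorem 3.1 (Convergence beyond the energy bound).** *Let $A$ be SPD, and let the partition have $(c,\ell,\tau)$-collars. Then JSOR converges for*

$$0<\omega\le\frac{2}{1+\kappa},$$

*with $\kappa$ given by (3.6). This bound is independent of the order of $A$, of the number of blocks, and of the entries of $A$ outside the collars.*

*Proof.* Since $M(\omega)=I-\omega A+O(\omega^2)$, we have $\rho(\omega)<1$ for small $\omega>0$. By continuity, it suffices to exclude eigenvalues of modulus one when $\varepsilon\ge\kappa$.

The value $\lambda=1$ is excluded by (2.1), because $A$ is nonsingular. Any other such eigenvalue is $s^2$ with $s=e^{i\theta}$ and $0<\theta<\pi$. Dividing (2.1) by $s$ gives

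$$(\mu I-sB-\bar sB^T-\bar sE)x=0,\qquad \mu=\cos\theta+i\varepsilon\sin\theta.$$

Multiply by $x^*$ and take imaginary parts. As $sB+\bar sB^T$ is Hermitian,

$$\varepsilon\|x\|^2+x^*Ex=0.\tag{3.7}$$

On each collar, the substitution leading to (2.2) preserves $\|x_\Omega\|$ and $x_\Omega^*E_\Omega x_\Omega$. Lemma 3.2, with $|t|=b=1$ and $\sigma=\varepsilon$, shows that each collar on which $x\ne0$ contributes a positive amount to (3.7). The remaining indices contribute $\varepsilon\sum|x_i|^2$. This contradicts $x\ne0$. ∎

Identity (3.7) also recovers the interval (1.1) for every SPD matrix.

## 4. On the spectral radius and the relaxation parameter

For real $x$, define

$$\Theta(x)=\lambda_{\max}\big(A^{-1}(xI+E)\big).$$

Let $\zeta_\omega$ be the smallest root in $(0,1)$ of

$$1-\zeta=\zeta\,\Theta(\varepsilon-\zeta/\omega),\tag{4.1}$$

and set $\zeta_\omega=1$ if there is no such root.

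**Theorem 4.1 (Estimation of $\rho$).** *Let $A$ be SPD and compatibly ordered, and let $0<\omega<2$. Then*

$$(1-\zeta_\omega)^2\le\rho(\omega)\le\max\{(1-\zeta_\omega)^2,R\}\tag{4.2}$$

*holds for each of the following choices of $R$:*

*(a) $R=\omega(1-\eta)-1$;*

*(b) $R=1-c(\varepsilon-\kappa)/8$, if the partition has $(c,\ell,\tau)$-collars and $\kappa\le\varepsilon\le1$.*

*In particular, $\rho(\omega)=(1-\zeta_\omega)^2$ whenever this number is at least $R$.*

*Proof.* By (2.2), a number $s^2\ne0$ is an eigenvalue exactly when

$$P(s)=\frac{s^2+\omega-1}{\omega}I-sK-E$$

is singular. We may take $s>0$ or $\operatorname{Im}s>0$.

The matrix $A$ and its block diagonal $I-K$ are positive definite. Hence, for $s\ge1$, so is

$$P(s)=A+(s-1)(I-K)+\frac{(s-1)(s+1-\omega)}{\omega}I.$$

For $s=1-\zeta\in(0,1]$ we have

$$P(s)=(1-\zeta)A-\zeta\big[(\varepsilon-\zeta/\omega)I+E\big].$$

The smallest eigenvalue of $A^{-1}P(s)$ is therefore $1-\zeta-\zeta\Theta(\varepsilon-\zeta/\omega)$, which equals $1$ at $\zeta=0$. So the largest positive eigenvalue of $M(\omega)$ is $(1-\zeta_\omega)^2$ if $\zeta_\omega<1$, and there is none otherwise.

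Now let $s=re^{i\theta}$ with $0<\theta<\pi$, and let $y\ne0$ solve (2.2). Multiplying by $y^*$ and taking imaginary parts gives

$$\sigma\|y\|^2+y^*Ey=0.\tag{4.3}$$

Thus $\sigma\le-\eta$, that is, $r^2\le\omega(1-\eta)-1$. This proves (a).

For (b), Theorem 3.1 gives $r<1$. Put $D=\varepsilon-\kappa\le1$, and suppose that $1-r^2<cD/8$. Since $\omega\ge1$, (2.3) gives $\sigma\ge\varepsilon-D/8\ge\max\{\kappa,7D/8\}$. Also,

$$0<|t|-1\le1-r^2\le c\min\Big\{\frac\sigma7,\frac18\Big\},\qquad b=1+\frac{(1-r)(\omega-1-r)}{\omega r}\ge r\ge1-\frac c8.\tag{4.4}$$

Lemma 3.2 therefore applies to every collar on which $y\ne0$, and this contradicts (4.3). ∎

Part (a) contains the estimate of [5, Theorem 4.2] for compatibly ordered matrices. Indeed, with $\hat\eta=\lambda_{\max}(E)$,

$$y^*P(1-\zeta)y\ge\big[(1-\zeta)\nu-\zeta(\varepsilon-\zeta/\omega+\hat\eta)\big]\|y\|^2\qquad(0\le\zeta<1).$$

The bracket is the scalar quadratic whose larger root $s=1-\zeta$ gives the bound (4.12) of [5]. Equation (4.1) replaces that bound by the exact value, and part (b) applies outside (1.1).

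**Corollary 4.1 (Choice of the parameter).** *For SPD, compatibly ordered $A$ and $0<\omega<2$,*

$$\zeta_\omega\ge(1+\varepsilon/\nu+\chi)^{-1}.\tag{4.5}$$

*If the partition also has $(c,\ell,\tau)$-collars and $\kappa+\sqrt\nu\le1$, then $\omega=2/(1+\kappa+\sqrt\nu)$ gives*

$$\frac1{1-\rho(\omega)}\le C\Big(\frac\kappa\nu+\chi+\frac1{\sqrt\nu}\Big),$$

*where $C$ depends only on $c$.*

*Proof.* Insert $\Theta(\varepsilon-\zeta/\omega)\le\varepsilon/\nu+\chi$ into (4.1) to obtain (4.5). Then apply Theorem 4.1(b), using $1-(1-\zeta_\omega)^2\ge\zeta_\omega$. ∎

## 5. Analysis of two model problems

We consider Dirichlet problems on a uniform grid with $n$ interior points per direction and $h=1/(n+1)$. The grid is cut by coordinate planes into blocks with at least $m$ points in each cut direction. Each block is ordered lexicographically. Throughout, $m$ is sufficiently large, and all constants are independent of $n$ and of the number of blocks.

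In both problems below, $\nu\asymp h^2$, so $\nu\le C/m^2$. For $m$ consecutive values on a grid line,

$$|y_1|^2\le\frac2m\sum_{j=1}^m|y_j|^2+2m\sum_{j=1}^{m-1}|y_{j+1}-y_j|^2.$$

Apply this at both ends of every cut edge, moving away from the cut. For variable coefficients, do so before diagonal scaling. Each point and edge is used a bounded number of times, so $y^TEy\le C(m^{-1}\|y\|^2+m\,y^TAy)$. Hence $\chi\le C/(m\nu)$.

Suppose that the conclusion of Theorem 4.1(b) holds with some $\kappa\asymp m^{-1}\log m$. Choose $\varepsilon=\kappa+32\nu/(c\kappa)$. Then $1-R=4\nu/\kappa$, while (4.5) gives $\zeta_\omega\ge\nu/(\kappa+C/m)$. For this parameter, therefore,

$$1-\rho(\omega)\ge\frac{2\nu}{\kappa}\Big(1-\frac{C}{\log m}\Big).\tag{5.1}$$

**Theorem 5.1 (Variable coefficients).** *Let $k\in C^2([0,1]^2)$ be positive. Discretize $-\nabla\cdot(k\nabla u)$ by the five-point scheme, with $k$ evaluated at edge midpoints. Partition the grid into strips of at least $m$ grid lines each. There are $C$ and $m_0$, depending only on $k$, such that for $m\ge m_0$ JSOR converges whenever*

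$$0<\omega\le2-\frac{\log m-\log\log m+C}{m}.$$

*For a suitable $\omega$, we have $1-\rho(\omega)\ge(4-o(1))\,\nu m/\log m$ as $m\to\infty$.*

*Proof.* Before scaling, the diagonal entry at $x_i$ is $4k(x_i)+O(h^2)$. The weight of an edge $ij$ is $\sqrt{k(x_i)k(x_j)}+O(h^2)$. So every scaled edge weight is $1/4+O(h^2)$. The $\ell=\lfloor m/2\rfloor$ grid lines on either side of each cut thus form disjoint collars, with $c=1/4$, $H=\frac14\operatorname{tridiag}(1,0,1)$ and $\tau=O(h^2)$. Since $\sqrt\tau=O(1/m)$,

$$\kappa=\frac{\log m-\log\log m+O(1)}{2m}.$$

Apply Theorem 3.1 and (5.1). ∎

We next consider the $(2d+1)$-point Poisson matrix on the unit cube, for which $c=1/(2d)$ and $\nu=1-\cos\pi h$. Let $n=pm$ with $p\ge2$. Cut the grid into $p$ equal parts in each of the first $q$ directions, where $1\le q\le d$. Set

$$\ell=\begin{cases}m,&p=2,\\ \lfloor m/2\rfloor,&p\ge3,\end{cases}\qquad \varepsilon_*=\frac{q}{2d}\,\frac{W(\ell)}{\ell}.$$

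**Theorem 5.2 (Threshold and optimal relaxation parameter).** *There are $C$ and $m_0$, depending only on $d$, such that the following hold for all $m\ge m_0$ and $p\ge2$.*

*(a) If $\varepsilon\ge\varepsilon_*+C/m$, then $\rho(\omega)<1$.*

*(b) If $0\le\varepsilon\le\varepsilon_*-C/m$, then $\rho(\omega)>1$.*

*(c) Every minimizer $\omega_b$ of $\rho$ on $(0,2)$ satisfies*

$$\Big|\frac2{\omega_b}-1-\varepsilon_*\Big|\le\frac Cm,\qquad 1-\rho(\omega_b)=\frac{2\nu}{\varepsilon_*}\Big(1+O\Big(\frac1{\log m}\Big)\Big).$$

*Proof.* Let $J(t)=J_K+tJ_E$ be the $n\times n$ tridiagonal matrix with zero diagonal, entries $t$ on the cut edges, and entries $1$ on the other edges. Then $K+tE$ is $c$ times the Kronecker sum of $q$ copies of $J(t)$ and $d-q$ copies of $J(1)$. By (2.2), $s^2\ne0$ is an eigenvalue of $M(\omega)$ exactly when

$$\mu=c(z_1+\dots+z_d)\tag{5.2}$$

for eigenvalues $z_i$ of these $d$ matrices.

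(a) Put $\kappa_1=cW(C_1\ell)/\ell$. We show that Theorems 3.1 and 4.1(b) hold with $\kappa=q\kappa_1=\varepsilon_*+O(1/m)$. Their proofs use collars only to exclude $s=re^{i\theta}$, $0<\theta<\pi$, when $\sigma\ge\kappa$ and either $r=1$ or (4.4) holds. Suppose that (5.2) holds for such an $s$.

For $i\le q$, choose a unit eigenvector $y_i$ for $z_i$, and put $\sigma_i=-c\,y_i^*J_Ey_i$. Then $c\operatorname{Im}z_i=\sigma_i|t|\sin\theta$. The other $z_i$ are real, so $\sigma=\sum_{i\le q}\sigma_i$. We may assume that $\sigma_1\ge\sigma/q\ge\kappa_1$. Let $\xi=c\sum_{i\ge2}\operatorname{Re}z_i$. Since $|z_i|\le2|t|$, we have $|\xi|\le(1-2c)|t|\le1$. Furthermore,

$$\big[(b\cos\theta+i\sigma_1|t|\sin\theta)I-(\xi I+cJ_K)-t\,cJ_E\big]y_1=0,$$

and $|t|-1\le cq\sigma_1/7\le\sigma_1/(8c)$. Apply Lemma 3.2, with $H=\xi$ and $\tau=0$, to the $p-1$ disjoint intervals of $2\ell$ points centered at the cuts. It gives $\sigma_1+c\,y_1^*J_Ey_1>0$, which contradicts the definition of $\sigma_1$. This proves (a), and it also makes (5.1) available.

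(b) In (5.2), take $z_1=\dots=z_q=z$. For each remaining $z_i$, take the eigenvalue $2\cos(\lceil n/2\rceil\pi h)=O(h)$ of $J(1)$. It then suffices to find $z$ and $s$ with $|s|>1$ such that

$$\mu=\xi+c'z,\qquad \det(zI-J(1/s))=0,\tag{5.3}$$

where $c'=qc\le1/2$ and $\xi=O(1/m)$ is a fixed real number.

Write $z=w+w^{-1}$, and let $U_j=(w^{j+1}-w^{-j-1})/(w-w^{-1})$ be the Chebyshev polynomial of the second kind at $z/2$. Let $D_j$ be the determinant in (5.3) for $j$ blocks, and let $D_j'$ be the same determinant with the last row and column removed. Expansion across the last cut gives

$$\begin{pmatrix}D_{j+1}\\D'_{j+1}\end{pmatrix}=\begin{pmatrix}U_m&-t^2U_{m-1}\\U_{m-1}&-t^2U_{m-2}\end{pmatrix}\begin{pmatrix}D_j\\D_j'\end{pmatrix},\qquad D_0=1,\quad D_0'=0.$$

This matrix has determinant $t^2$. Put $\Delta=(U_m-t^2U_{m-2})/t$ and $G=tU_{m-2}$. Then $X_j=D_j/t^j$ satisfies $X_{j+1}=\Delta X_j-X_{j-1}$, with $X_0=1$ and $X_1=\Delta+G$. If $\Delta=2\cos\psi$ and $\sin\psi\ne0$, it follows that

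$$D_p=t^p\,\frac{\sin((p+1)\psi)+G\sin(p\psi)}{\sin\psi}.\tag{5.4}$$

Let $N=2m$ if $p=2$, and $N=m$ otherwise. Put $\beta_0=W(N)/N$. Then $\beta_0e^{N\beta_0}=1$ and $2c'\beta_0=\varepsilon_*+O(1/m)$. Assume that $0\le\varepsilon\le2c'\beta_0$, and look for a solution of the form

$$s=ie^\alpha,\qquad w=ie^\beta,\qquad \beta=\beta_0+v/N,\qquad v\in\mathbb C,\ |v|\le6.$$

The first equation of (5.3) becomes $\sinh\alpha+\varepsilon\cosh\alpha=2c'\sinh\beta-i\xi$. By the implicit function theorem it has a small solution, analytic in $v$, with

$$\alpha=2c'\beta_0-\varepsilon+O(1/m).\tag{5.5}$$

Hence

$$e^{N\beta}(\alpha+\beta)=\varrho e^v+o(1),\qquad \varrho=1+2c'-\varepsilon/\beta_0\in[1,2].\tag{5.6}$$

Here and below, the $o(1)$ terms are analytic in $v$. They tend to zero as $m\to\infty$, uniformly in $v$, $\varepsilon$ and $p$.

If $p=2$, then $D_2=U_m^2-t^2U_{m-1}^2$. This vanishes if $w^{2m}(w+t)=w^{-1}+t$. Since $t=-ie^{-\alpha}$, (5.6) turns this equation into

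$$\varrho e^v+o(1)=2(-1)^{m+1}.$$

If $p\ge3$, direct substitution gives

$$\Delta=\frac{i^{m+1}e^{m\beta}\sinh(\alpha+\beta)-i^{-m-1}e^{-m\beta}\sinh(\alpha-\beta)}{\cosh\beta}=i^{m+1}\varrho e^v+o(1),$$

and $|G|\asymp1/\beta_0\to\infty$. Let $\psi_0=\lfloor p/3\rfloor\pi/p$, which lies in $[\pi/5,\pi/3]$. The numerator of (5.4) vanishes if

$$\psi=\psi_0+\frac1{2ip}\operatorname{Log}\frac{1+e^{-i\psi}/G}{1+e^{i\psi}/G}.$$

For large $|G|$, the right side is a contraction of the disk $|\psi-\psi_0|\le1/2$, uniformly in $p$. On this disk $\sin\psi\ne0$. The fixed point is analytic in $v$ and equals $\psi_0+o(1)$. Thus $D_p=0$ if $\Delta=2\cos\psi$ for this fixed point, and this is an equation of the form

$$\varrho e^v+o(1)=2i^{-m-1}\cos\psi_0.$$

In both cases we must solve $\varrho e^v-Z+o(1)=0$, where $Z$ is independent of $v$ and $1\le|Z|\le2$. The number $v_0=\operatorname{Log}(Z/\varrho)$ satisfies $|v_0|\le4$. On the circle $|v-v_0|=1$, the quantity $|\varrho e^v-Z|=|Z|\,|e^{v-v_0}-1|$ is bounded below by a positive absolute constant. Rouché's theorem therefore supplies a solution. By (5.5),

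$$\log|s|=\operatorname{Re}\alpha=\varepsilon_*-\varepsilon+O(1/m).$$

Taking $C$ large proves (b).

(c) We have $\rho(\omega)\to1$ as $\omega\to0$. By (a), (b) and continuity, a minimizer exists, and its parameter $\varepsilon_b=2/\omega_b-1$ satisfies $\varepsilon_b\ge\varepsilon_*-C/m$. By (5.1),

$$1-\rho(\omega_b)\ge\frac{2\nu}{\varepsilon_*}\Big(1-\frac C{\log m}\Big).\tag{5.7}$$

The lowest eigenvector of $A$ is positive and $E$ has nonnegative entries, so $\Theta(x)\ge x/\nu$. For $\varepsilon\ge\varepsilon_*/2$, we have $\nu/(\omega\varepsilon^2)=O(\log^{-2}m)$. Take $\zeta=(\nu/\varepsilon)(1+C'\log^{-2}m)$ with $C'$ large. Then

$$\zeta\,\Theta(\varepsilon-\zeta/\omega)\ge\frac{\zeta\varepsilon}{\nu}\Big(1-\frac{\zeta}{\omega\varepsilon}\Big)\ge1>1-\zeta,$$

so $\zeta_\omega\le\zeta$. The lower bound in (4.2) now gives

$$1-\rho(\omega_b)\le\frac{2\nu}{\varepsilon_b}\big(1+C'\log^{-2}m\big).\tag{5.8}$$

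Comparing (5.7) and (5.8) gives $\varepsilon_b\le\varepsilon_*(1+O(1/\log m))=\varepsilon_*+O(1/m)$. Both assertions of (c) follow. ∎

Taking $d=2$, $q=1$ and $p\ge3$ gives (1.2). Optimal SOR has $1-\rho\sim2\pi h$ for this problem [9]. So the ratio of the optimal rates is

$$\frac{1-\rho_{\rm SOR}}{1-\rho(\omega_b)}\sim\begin{cases}\pi^{-1}\log m,&p=2,\\ \pi^{-1}p\log m,&p\ge3.\end{cases}$$

Even a single cut slows SOR by an unbounded factor.

## 6. Conclusions

For SPD matrices with deep collars of small defect, JSOR converges well beyond the interval (1.1), up to $2-O(\ell^{-1}\log\ell+\sqrt\tau)$. Under compatible ordering, the spectral radius bound of [5] can be sharpened and carried into this range. For the Poisson equation on equal strips or boxes, the divergence threshold in $(0,2)$ and the optimal parameter are determined up to $O(1/m)$, and the optimal rate up to a factor $1+O(1/\log m)$. This accounts for the nearly linear slowdown observed in [5] and adds a logarithmic correction.

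The constants have not been optimized, so the theorems do not certify a particular parameter for narrow strips such as $m=10$. The matching lower bounds are proved only for constant coefficients and equal blocks. We do not know whether the term $\sqrt\tau$ in (3.6) has the best possible order.
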